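# An Entrywise Proof of the Regret Bound for Perturbed Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo preconditions a matrix gradient from both sides, and its low-bit variants store the two preconditioners inexactly. Wang, Zhou, Li, and Huang model this inexactness as a perturbation and prove a regret bound. Their proof quotes nine lemmas and compares Shampoo with full-matrix AdaGrad. In this paper, we prove their theorem from first principles in about a page. In the eigenbases of the current preconditioners, each entry of the gradient satisfies a scalar inequality, and these inequalities add up to the required estimate. The proof uses no Kronecker products, no matrix geometric means, and no matrix form of the AdaGrad inequality. It recovers the stated constants and does not need the rank assumption.

## 1 Introduction

Preconditioned optimizers are widely used to train deep neural networks. Full-matrix AdaGrad [3] is too large for this purpose, and Shampoo [5] replaces it with two smaller matrices per layer. These matrices still take considerable memory, which can be reduced by low-rank approximation [4, 12] or by quantization [10]. A convergence proof must then tolerate errors in the preconditioners.

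The theorem of Wang et al. [10, Theorem 1] gives such a guarantee for arbitrary symmetric errors. Its proof follows Gupta et al. [5] and reduces Shampoo to full-matrix AdaGrad. A shorter route reduces it to two one-sided methods. Both routes end in the same matrix trace inequality, which needs its own proof.

**Contributions:** We prove the theorem without either reduction.

Firstly, we bound the preconditioned gradient norm one entry at a time. The argument drops nonnegative terms from sums of squares and then applies the arithmetic–geometric mean (AM–GM) inequality. This is the new step.

Secondly, we obtain the whole theorem from a single telescoping sum. The only matrix facts we take for granted are the spectral theorem and the submultiplicativity of the Frobenius norm. The rank of the gradients plays no role, as Jiang et al. [6] have already shown for unperturbed Shampoo.

Finally, we give a direct proof of the other theoretical result of [10], its Proposition 1, which compares eigenvector and eigenvalue perturbations. It is independent of the regret bound.

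## 2 Preliminaries

In this section, we fix the notation and recall the algorithm.

**Notations.** All matrices are real. We write $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf T}Y)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ denote the Frobenius and spectral norms. Positive semidefinite (PSD) and positive definite (PD) matrices are symmetric, and their powers are defined spectrally. For symmetric $P$ and $Q$, the relation $P\succeq Q$ means that $P-Q$ is PSD.

### 2.1 Perturbed Shampoo for Matrices

Fix $W_1\in\mathbb R^{m\times n}$, a step size $\eta>0$, and a dampening term $\epsilon>0$. Starting from $L_0=0$, $R_0=0$, and $\rho_0=\mu_0=0$, perturbed Shampoo [10, Algorithm 6] computes $G_t=\nabla f_t(W_t)$ and performs the following updates for $t=1,\dots,T$:

$$
\begin{aligned}
J_t&=L_{t-1}+G_tG_t^{\mathsf T}, & K_t&=R_{t-1}+G_t^{\mathsf T}G_t,\\
L_t&=g(J_t), & R_t&=g(K_t),\\
\rho_t&=\rho_{t-1}+\|J_t-L_t\|_2, & \mu_t&=\mu_{t-1}+\|K_t-R_t\|_2,\\
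A_t&=\big((\epsilon+\rho_t)I_m+L_t\big)^{1/4}, & B_t&=\big((\epsilon+\mu_t)I_n+R_t\big)^{1/4},\\
W_{t+1}&=W_t-\eta A_t^{-1}G_tB_t^{-1}.
\end{aligned}
\tag{1}
$$

The proof of Theorem 1 shows that $A_t$ and $B_t$ are well defined and PD.

### 2.2 Assumptions

The losses $f_t:\mathbb R^{m\times n}\to\mathbb R$ are convex and differentiable. The map $g$, which models quantization, returns symmetric matrices and is otherwise arbitrary. These are also the assumptions of [10], where they enter through Lemmas 9 and 12.

## 3 Methodology

In this section, we explain where our proof departs from the earlier ones. The main difficulty is to bound

$$
S=\sum_{t=1}^T\langle G_t,A_t^{-1}G_tB_t^{-1}\rangle .
$$

### 3.1 Reducing to Matrix AdaGrad

The matrix AdaGrad inequality states that if $M_0\succeq0$ and the PD matrices $M_1,\dots,M_T$ satisfy $M_t\succeq M_{t-1}+Y_tY_t^{\mathsf T}$, then

$$
\sum_{t=1}^T\operatorname{tr}\big(M_t^{-1/2}Y_tY_t^{\mathsf T}\big)\le 2\operatorname{tr}\big(M_T^{1/2}\big).
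\tag{2}
$$

Its usual proofs use the concavity of $M\mapsto\operatorname{tr}(M^{1/2})$ [3] or a follow-the-leader argument [5]. We recall it only for comparison.

The *full-matrix reduction* of [5, 10] applies (2) to the vectorized gradients. It must compare their $mn\times mn$ second-moment matrix with a Kronecker product. This comparison uses the singular value decomposition of each gradient and the monotonicity of matrix geometric means [2], and it introduces the rank factor.

The *one-sided reduction* starts from the Cauchy–Schwarz inequality

$$
S^2\le\Big(\sum_t\|A_t^{-1}G_t\|_F^2\Big)\Big(\sum_t\|G_tB_t^{-1}\|_F^2\Big).
$$

Applying (2) to each factor gives $S\le2\|A_T\|_F\|B_T\|_F$, and the Frobenius norms are then bounded by traces. The same product of Frobenius norms appears in the bound of [6], and we claim no credit for this route.

### 3.2 Reading the Diagonal Entries

We work with one step at a time and choose orthonormal bases in which $A_t$ and $B_t$ are diagonal. The $t$-th term of $S$ is then a sum over the entries of $G_t$, and we show that each entry satisfies

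$$
\frac{(G_t)_{ij}^2}{(A_t)_{ii}(B_t)_{jj}}\le 2\Big[(A_t)_{ii}(B_t)_{jj}-(A_{t-1})_{ii}(B_{t-1})_{jj}\Big].
$$

The matrices $A_{t-1}$ and $B_{t-1}$ need not be diagonal in these bases, but their diagonal entries still sum to their traces. The right-hand sides therefore add up to twice the increment of $\operatorname{tr}(A_t)\operatorname{tr}(B_t)$. This replaces both the reduction and inequality (2), as Table 1 summarizes.

**Table 1:** Tools used by the three routes to the regret bound.

| Tool | Full-matrix | One-sided | Entrywise (this paper) |
|---|:-:|:-:|:-:|
| Kronecker comparison with full-matrix AdaGrad | yes | no | no |
| Monotonicity of matrix geometric means | yes | no | no |
| Order reversal under matrix inversion | yes | no | no |
| Matrix AdaGrad inequality (2) | once | twice | no |
| Monotonicity of the fourth root (Lemma 1) | yes | yes | yes |

## 4 Theoretical Analysis

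In this section, we state our results. All proofs are in Appendix A. We begin with a classical special case of Löwner's theorem [8], which can also be read from diagonal entries.

**Lemma 1.** *If $P$ and $Q$ are PSD and $P^4\succeq Q^4$, then $P\succeq Q$.*

The next lemma bounds both costs of one step by the increase of a product of traces.

**Lemma 2.** *Let $G\in\mathbb R^{m\times n}$. Let $A,B$ be PD and $A',B'$ be PSD, with*

$$
A^4\succeq A'^4+GG^{\mathsf T},\qquad B^4\succeq B'^4+G^{\mathsf T}G .
$$

*Put $\delta=\operatorname{tr}(A)\operatorname{tr}(B)-\operatorname{tr}(A')\operatorname{tr}(B')$. Then:*

1. $\langle G,A^{-1}GB^{-1}\rangle\le2\delta$.
2. $\langle X,AXB-A'XB'\rangle\le\delta\|X\|_F^2$ *for every $X\in\mathbb R^{m\times n}$.*

Summing Lemma 2 over the steps gives the regret bound.

**Theorem 1.** *Run (1) under the assumptions of Subsection 2.2. Let $W^*\in\mathbb R^{m\times n}$ and $D\ge\max_{1\le t\le T}\|W_t-W^*\|_F$. Define*

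$$
\tilde L_T=\epsilon I_m+\sum_{t=1}^TG_tG_t^{\mathsf T},\qquad \tilde R_T=\epsilon I_n+\sum_{t=1}^TG_t^{\mathsf T}G_t,
$$

$$
\Gamma=\Big[2^{1/4}m\rho_T^{1/4}+\operatorname{tr}\big(\tilde L_T^{1/4}\big)\Big]\Big[2^{1/4}n\mu_T^{1/4}+\operatorname{tr}\big(\tilde R_T^{1/4}\big)\Big].
$$

*Then*

$$
\sum_{t=1}^Tf_t(W_t)-\sum_{t=1}^Tf_t(W^*)\le\Big(\frac{D^2}{2\eta}+\eta\Big)\Gamma .
\tag{3}
$$

*In particular, if $r\ge1$ and $\eta=D/\sqrt{2r}$, the regret is at most $\sqrt{2r}\,D\,\Gamma$.*

When $D$ equals the maximum and $r$ bounds the ranks of the gradients, the last assertion is exactly Theorem 1 of [10]. Here $r$ need not bound the ranks, so $\eta=D/\sqrt2$ gives the bound $\sqrt2D\,\Gamma$ for arbitrary gradients.

The remaining result is Proposition 1 of [10], in different notation.

**Proposition 1.** *Let $c\ge1000$, $\lambda>0$, and $s\le-1/4$, and let $m,n$ be positive integers with $n/m=(c/0.02)^s$. Let $U=[u_i]$ and $V=[v_i]$ be orthogonal matrices of order $m+n$ whose columns satisfy $u_i^{\mathsf T}v_i\ge0.995$. Define*

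$$
\Lambda=\operatorname{diag}(c\lambda I_m,\ \lambda I_n),\qquad \Lambda'=\operatorname{diag}(c\lambda I_m,\ 0.02c\lambda I_n),
$$

*and $C=(U\Lambda U^{\mathsf T})^s$, $C_1=(V\Lambda V^{\mathsf T})^s$, $C_2=(U\Lambda'U^{\mathsf T})^s$. For $k=1,2$, put*

$$
e_k=\frac{\|C_k-C\|_F}{\|C\|_F},\qquad \kappa_k=\frac{\langle C,C_k\rangle}{\|C\|_F\|C_k\|_F}.
$$

*Then $2e_1\le0.4\le e_2$ and $6(1-\kappa_1)\le0.06\le1-\kappa_2$.*

## 5 Related Work

**Regret bounds for Shampoo.** Gupta et al. [5] prove the unperturbed bound, building on Duchi et al. [3]. We keep their expansion of the squared distance to $W^*$, and Lemma 2(2) is their distance estimate written without vectorization. Xie et al. [11] and An et al. [1] analyze one-sided Shampoo. The closest later result is that of Jiang et al. [6, Theorem C.1], who remove the rank factor for unperturbed two-sided Shampoo and measure the diameter in the spectral norm. Li et al. [7] treat one-sided and two-sided preconditioning together for nonconvex losses.

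**Inexact preconditioners.** Feinberg et al. [4] compensate for sketching errors by adding a multiple of the identity. Wang et al. [10, Lemma 12], extending a lemma of Yen et al. [12], do so for arbitrary symmetric errors. Identity (4) below is their argument in summed form.

**Eigenbasis arguments.** Vyas et al. [9] view Shampoo in the eigenbasis of its preconditioners in order to design the SOAP optimizer. Diagonalizing one matrix and reading the diagonal of another is a classical device, familiar from the trace inequalities of Peierls and Klein. Our proof of Lemma 1 is the standard eigenvector proof written in coordinates. We have not seen the entrywise proof of Lemma 2(1) elsewhere.

## 6 Conclusions, Limitations, and Broader Impact

The regret bound for perturbed Shampoo follows from a scalar inequality for each gradient entry, the monotonicity of the fourth root, and one telescoping sum. No comparison with another optimizer is needed.

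**Limitations.** Like the original theorem, Theorem 1 concerns convex losses and the idealized update (1), not the practical 4-bit optimizer. We do not recover the sharper spectral-norm bound of [6] for the unperturbed case. We had access to the statement of that bound but not to its full proof, so the middle column of Table 1 describes the reduction as written in Subsection 3.1.

**Broader Impact.** This work is theoretical. It may make the analysis of Shampoo easier to teach and to verify.

## Appendix A: Proofs

Both lemmas use the fact that $(MM^{\mathsf T})_{ii}$ is the sum of the squares in row $i$ of $M$.

**Proof of Lemma 1.** It suffices to show that $P^2\succeq Q^2$ implies $P\succeq Q$ for PSD matrices, and to apply this twice. Choose an orthonormal basis in which $P-Q$ is diagonal. Then $P$ and $Q$ agree off the diagonal, so

$$
0\le(P^2-Q^2)_{ii}=P_{ii}^2-Q_{ii}^2 .
$$

Since $P_{ii}\ge0$, we get $P_{ii}\ge Q_{ii}$ for every $i$. Hence $P-Q\succeq0$. ∎

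**Proof of Lemma 2.** (1) Orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$ preserve the statement, so we may assume that $A$ and $B$ are diagonal. Fix $i,j$, and put

$$
a=A_{ii},\qquad b=B_{jj},\qquad x=A'_{ii}/a,\qquad y=B'_{jj}/b .
$$

Keeping one term of each sum of squares gives $(A'^4)_{ii}\ge\big((A'^2)_{ii}\big)^2\ge(A'_{ii})^4$ and $(GG^{\mathsf T})_{ii}\ge G_{ij}^2$. The $(i,i)$ entry of the first hypothesis therefore yields $G_{ij}^2\le a^4(1-x^4)$. Likewise, the $(j,j)$ entry of the second yields $G_{ij}^2\le b^4(1-y^4)$. Hence

$$
\frac{2G_{ij}^2}{a^2b^2}\le\frac{G_{ij}^2}{a^4}+\frac{G_{ij}^2}{b^4}\le2-x^4-y^4\le4(1-xy).
$$

The first and last steps are AM–GM, the last in the form $x^4+y^4+1+1\ge4xy$. Multiplying by $ab/2$ and summing over $i,j$ gives

$$
\langle G,A^{-1}GB^{-1}\rangle=\sum_{i,j}\frac{G_{ij}^2}{A_{ii}B_{jj}}\le2\sum_{i,j}\big(A_{ii}B_{jj}-A'_{ii}B'_{jj}\big)=2\delta .
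$$

(2) For PSD matrices $P$ and $Q$, we have

$$
\langle X,PXQ\rangle=\|P^{1/2}XQ^{1/2}\|_F^2\le\operatorname{tr}(P)\operatorname{tr}(Q)\|X\|_F^2 .
$$

By Lemma 1, $A-A'$ and $B-B'$ are PSD, so this applies to both terms of

$$
AXB-A'XB'=(A-A')XB+A'X(B-B').
$$

The two products of traces add up to $\delta$. ∎

**Proof of Theorem 1.** Put $E_t=\|J_t-L_t\|_2I_m+L_t-J_t$. Since $L_t-J_t$ is symmetric, $0\preceq E_t\preceq2(\rho_t-\rho_{t-1})I_m$. Summing the updates in (1) gives

$$
(\epsilon+\rho_t)I_m+L_t=\epsilon I_m+\sum_{k=1}^t\big(G_kG_k^{\mathsf T}+E_k\big).
\tag{4}
$$

Thus $A_t$ is well defined and PD for $t\ge1$. With the convention $A_0=0$, identity (4) also shows that

$$
A_t^4\succeq A_{t-1}^4+G_tG_t^{\mathsf T},\qquad A_T^4\preceq\tilde L_T+2\rho_TI_m\preceq\big(\tilde L_T^{1/4}+(2\rho_T)^{1/4}I_m\big)^4 .
\tag{5}
$$

The last step is $u^4+v^4\le(u+v)^4$ for $u,v\ge0$, applied in an eigenbasis of $\tilde L_T$. The same statements hold for $B_t$, with $B_0=0$ and with $G_t^{\mathsf T}G_t$, $\tilde R_T$, and $\mu_T$ in the corresponding places. Let $\Phi_t=\operatorname{tr}(A_t)\operatorname{tr}(B_t)$. Applying Lemma 1 to the upper bounds on $A_T^4$ and $B_T^4$ and taking traces gives $\Phi_T\le\Gamma$.

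Now put $X_t=W_t-W^*$ and $q_t(X)=\langle X,A_tXB_t\rangle\ge0$. Expand $q_t$ at $X_{t+1}=X_t-\eta A_t^{-1}G_tB_t^{-1}$ and apply both parts of Lemma 2, whose hypotheses hold by (5):

$$
\begin{aligned}
2\eta\langle G_t,X_t\rangle&=q_t(X_t)-q_t(X_{t+1})+\eta^2\langle G_t,A_t^{-1}G_tB_t^{-1}\rangle\\
&\le q_{t-1}(X_t)-q_t(X_{t+1})+(D^2+2\eta^2)(\Phi_t-\Phi_{t-1}).
\end{aligned}
$$

The right-hand side telescopes. Since $q_0=0$, $\Phi_0=0$, and $q_T\ge0$, its sum over $t$ is at most $(D^2+2\eta^2)\Gamma$. Convexity gives $f_t(W_t)-f_t(W^*)\le\langle G_t,X_t\rangle$, which proves (3).

For $\eta=D/\sqrt{2r}$ with $r\ge1$, the coefficient in (3) is $(r+1)D/\sqrt{2r}\le\sqrt{2r}\,D$. In the degenerate case $D=0$, we have $W_1=\dots=W_T=W^*$ and the regret is zero. ∎

**Proof of Proposition 1.** Write $\lambda_i=\Lambda_{ii}$. We have $\|C_1\|_F=\|C\|_F$, and keeping only the terms with $i=j$ gives

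$$
\langle C,C_1\rangle=\sum_{i,j}\lambda_i^s\lambda_j^s(u_i^{\mathsf T}v_j)^2\ge0.995^2\|C\|_F^2 .
$$

Hence $\kappa_1\ge0.99$ and $e_1=\sqrt{2-2\kappa_1}\le\sqrt{0.02}<0.2$.

Next put $x=(0.02c)^s\le20^{-1/4}<0.48$, and note that $mc^{2s}=nx$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of the first $m$ and the last $n$ columns of $U$. In the orthonormal pair $\Pi_1/\sqrt m$, $\Pi_2/\sqrt n$, the matrices $C$ and $C_2$ have coordinates $\sqrt n\lambda^s(\sqrt x,1)$ and $\sqrt n\lambda^s(\sqrt x,x)$. Therefore

$$
e_2=\frac{1-x}{\sqrt{1+x}}\ge\frac{0.52}{\sqrt{1.48}}>0.4,\qquad
\kappa_2^2=1-\Big(\frac{1-x}{1+x}\Big)^2\le1-\Big(\frac{0.52}{1.48}\Big)^2<0.94^2 .
$$

These four bounds give the stated inequalities. ∎
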